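# ON THE EXACT CONDITION FOR ENDMEMBER IDENTIFIABILITY OF CRAIG'S CRITERION: A NOISE-FREE ANALYSIS FOR THREE OR MORE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion estimates the endmembers of a hyperspectral scene by the vertices of the smallest simplex that contains the pixels. The standard guarantee asks the abundances to fill a ball, and is only sufficient. For noise-free, full-rank linear mixtures of any $N\ge3$ endmembers, we give a condition that is both *necessary and sufficient*. The simplex of the true facet centroids must be able to pass continuously through all orientations inside the data hull, changing shape if needed, with strictly larger volume in every other position. We then measure how much of the ball is necessary. Identifiability forces the abundance hull to contain an ellipsoid whose geometric-mean radius is a fraction of the ball's radius, with the fraction independent of $N$. For exchangeable abundances, it forces a uniform purity level of at least $1/\sqrt{N-1/2+o(1)}$ as $N\to\infty$, and the constant $1/2$ is sharp. In that class, the classical level $1/\sqrt{N-1}$ is necessary only for $N=3$. Finally, deciding exact identifiability is $\forall\mathbb R$-complete when $N$ is part of the input.

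***Index Terms*—** Hyperspectral unmixing, minimum volume enclosing simplex, endmember identifiability, sufficiently scattered condition, purity level, duality

## 1. INTRODUCTION

Hyperspectral unmixing seeks the spectra of the materials in a scene (endmembers) from pixels that mix them in unknown proportions (abundances). Craig [1] proposed the minimum volume enclosing simplex (MVES) of the data, and Winter [2] the largest simplex inside the data hull. The basic question about Craig's criterion is for which data its unique solution is the true simplex.

Lin, Ambikapathi, Li and Chi [3] answered this for three sources when the abundances fill all mixtures up to a given purity level. The threshold is $1/\sqrt2$. For general $N$, Lin *et al.* [4] proved that the *best* pixel purity must exceed $1/\sqrt{N-1}$, and that a *uniform* purity above this value suffices. The latter is equivalent to the sufficiently scattered condition of Fu *et al.* [5], [6]. It underlies much of the identifiability theory of nonnegative matrix factorization [7], including recent noise bounds [8]. Klee [9] showed that the data hull must contain the true facet centroids. These necessary conditions concern at most $N$ points, whereas the sufficient one concerns a whole ball. Parallelotopes show that the ball is not needed for the true simplex to be optimal [10]. To our knowledge, no exact geometric condition was available for general $N$.

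We give one for noise-free, full-rank data (Theorem 1). It comes from a duality between the two criteria: Craig's minimum equals $(N-1)^{N-1}$ times the largest volume that a simplex can maintain while turning fully inside the data hull. Filling the ball is the case of a rigid turn. Theorems 2 and 3 show how much of the ball remains necessary, for arbitrary and for exchangeable abundances respectively. Theorem 4 limits how simple any exact condition can be.

Several earlier ideas are used. In the plane, Chandran and Mount [11] related inscribed and enclosing triangles with a prescribed side direction. Trace duality for determinant maximization goes back to Lewis [12], and optimizing a positive definite factor for each fixed rotation is studied in [13]. We combine these ideas with a degree argument to certify *global* optimality. Theorem 2 strengthens, apart from the constant, the bound of [14], which involves the volume of the hull rather than of an inscribed ellipsoid. Its proof sparsifies John's decomposition, as in [15], by perturbing weights in the spirit of [16]. NP-hardness of the MVES problem is due to Packer [17], and Theorem 4 uses Valiant's encoding of polynomials by determinants [18].

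*Notations:* $\mathbf e_i$ is the $i$th unit vector and $\mathbf 1$ the all-one vector. $\|\cdot\|$ is the Euclidean or Frobenius norm. $SO(d)$ is the rotation group of $\mathbb R^d$. The support function of $\mathcal K$ is $h_{\mathcal K}(\mathbf w)=\max_{\mathbf x\in\mathcal K}\mathbf w^T\mathbf x$. Volumes are taken in the affine hull. Throughout, $N\ge3$ and $d=N-1$.

## 2. SIGNAL MODEL AND ASSUMPTIONS

The pixels, finitely or countably many, are
$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad \mathbf A=[\mathbf a_1,\dots,\mathbf a_N].$$
We assume that (A1) $\mathbf s_n\ge\mathbf 0$; (A2) $\mathbf 1^T\mathbf s_n=1$; (A3) $\mathbf A$ has full column rank; and (A4) the closed convex hull $\mathcal K$ of the $\mathbf s_n$ has dimension $d$.

An infinite independent sample from any abundance distribution is almost surely dense in its support. In that case $\mathcal K$ is almost surely the convex hull of the support, and Theorem 1 decides whether identification has probability one or zero. For an exchangeable distribution, this hull is invariant under coordinate permutations.

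**Definitions and Properties:**

- Let $\mathcal T_e=\mathsf{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$. Let $\mathsf{MVES}(\mathcal K)$ be the set of smallest $d$-simplices containing $\mathcal K$, and $V(\mathcal K)$ their volume.
- The map $\mathbf A$ scales all volumes equally. Hence Craig's criterion has the true endmembers as its unique solution exactly when $\mathsf{MVES}(\mathcal K)=\{\mathcal T_e\}$ [3], [4]. We then call $\mathcal K$ *identifiable*.
- Let $\mathcal R(\rho)=\{\mathbf s\in\mathcal T_e:\|\mathbf s\|\le\rho\}$. The *uniform purity level* [4] is $\gamma(\mathcal K)=\sup\{\rho\le1:\mathcal R(\rho)\subseteq\mathcal K\}$.
- The inscribed ball of $\mathcal T_e$ is $\mathcal R(1/\sqrt d)$. It has center $\mathbf 1/N$ and radius $r=1/\sqrt{Nd}$.
- The *centroid simplex* $\mathcal T_c$ has the facet centroids $(\mathbf 1-\mathbf e_i)/d$ as its vertices. Its volume is $d^{-d}\,\mathrm{vol}(\mathcal T_e)$.
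- *Centered coordinates* identify the affine hull of $\mathcal T_e$ with $\mathbb R^d$, with origin $\mathbf 1/N$ and unit of length $r$. The facet centroids become unit vectors $\mathbf u_i$, and
$$\sum_i\mathbf u_i=\mathbf 0,\qquad \sum_i\mathbf u_i\mathbf u_i^T=\frac NdI,\qquad \mathcal T_e=\{\mathbf x:\mathbf u_i^T\mathbf x\le1\ \ \forall i\}.\tag{1}$$

**Definition 1** *(Full Turn) In centered coordinates, a full turn in $\mathcal K$ is a family of simplices*
$$\mathcal T(Q)=P(Q)\,\mathcal T_c+\mathbf b(Q)\subseteq\mathcal K,\qquad Q\in SO(d),$$
*where $P$ and $\mathbf b$ are continuous, and $P$ is homotopic, through maps into the invertible matrices, to the map $Q\mapsto Q$.*

The rigid turn $Q\mathcal T_c$ sweeps out exactly the inscribed ball. For $N=3$, a full turn is a closed motion of a nondegenerate triangle through one revolution. For example, $\mathcal T_c$ occupies three corners of the rhombus $\{\mathbf s\in\mathcal T_e:s_1,s_2\le1/2\}$. Slide its vertices around the rhombus one at a time, each parallel to the opposite side of the triangle. This gives a full turn of constant area, although the rhombus does not contain the inscribed disc.

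**Property 1** *Call $H\in\mathbb R^{N\times N}$ feasible if $\mathbf 1^TH=\mathbf 1^T$ and $H\mathbf s\ge\mathbf 0$ on $\mathcal K$. Then $\mathcal T_e\in\mathsf{MVES}(\mathcal K)$ if and only if every feasible $H$ has $|\det H|\le1$. Also, $\mathcal K$ is identifiable if and only if every feasible $H$ with $|\det H|\ge1$ is a permutation matrix.*

Indeed, the invertible feasible matrices are the barycentric coordinate maps of the enclosing simplices, whose volumes are $\mathrm{vol}(\mathcal T_e)/|\det H|$.

## 3. ENDMEMBER IDENTIFIABILITY OF MVES

Assumptions (A1) to (A4) are in force. We begin with the exact condition.

**Theorem 1** *The following statements hold.*

(S1): $\displaystyle V(\mathcal K)=d^{\,d}\max_{\text{full turns in }\mathcal K}\ \min_{Q\in SO(d)}\mathrm{vol}(\mathcal T(Q))$, *and the maximum is attained.*

(S2): $\mathcal T_e\in\mathsf{MVES}(\mathcal K)$ *if and only if some full turn in $\mathcal K$ has* $\mathrm{vol}(\mathcal T(Q))\ge\mathrm{vol}(\mathcal T_c)$ *for all $Q$.*

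(S3): *$\mathcal K$ is identifiable if and only if some full turn in $\mathcal K$ has* $\mathrm{vol}(\mathcal T(Q))>\mathrm{vol}(\mathcal T_c)$ *whenever* $\mathcal T(Q)\ne\mathcal T_c$.

*Proof:* Work in centered coordinates. Put $\langle P,W\rangle=\mathrm{tr}(P^TW)/d$, and define
$$\mathcal P=\{P:\ P\mathcal T_c+\mathbf b\subseteq\mathcal K\text{ for some }\mathbf b\},\qquad \mathcal P^\circ=\{W:\ \langle P,W\rangle\le1\ \ \forall P\in\mathcal P\}.$$
By (A4), both sets are compact and convex, with $0$ in their interiors. The set $\mathcal P$ describes the simplices admitted by Winter's criterion. Its polar describes those admitted by Craig's.

**Lemma 1** *(Polarity) Let $W$ be invertible.*

(L1): *A translate of $W^{-T}\mathcal T_e$ contains $\mathcal K$ if and only if $W\in\mathcal P^\circ$.*

(L2): *If $P$ maximizes $\langle\cdot,W\rangle$ on $\mathcal P$, then exactly one $\mathbf b$ satisfies $P\mathcal T_c+\mathbf b\subseteq\mathcal K$.*

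The proof is in Appendix 4.1. Call a continuous map $P:SO(d)\to\mathcal P$ *admissible* if it has the homotopy property of Definition 1. Such a map has positive determinant everywhere.

**Lemma 2** *(Determinant Duality)*

(L3): *For every admissible $P$ and every $W\in\mathcal P^\circ$ with $\det W>0$, there is a $Q$ such that $\det P(Q)\det W\le1$, with equality only if $P(Q)=W^{-T}$.*

(L4): *There are an admissible $P$ and matrices $W(Q)\in\mathcal P^\circ$ such that, for every $Q$, $\det P(Q)\det W(Q)\ge1$, with equality only if $P(Q)=W(Q)^{-T}$. Moreover, $P(Q)$ maximizes $\langle\cdot,W(Q)\rangle$ on $\mathcal P$.*

The proof is in Appendix 4.2. Every $d$-simplex is a translate of some $W^{-T}\mathcal T_e$ with $\det W>0$. So (L1) gives
$$V(\mathcal K)=\mathrm{vol}(\mathcal T_e)/D,\qquad D=\max_{W\in\mathcal P^\circ}\det W.$$
By (L3), every full turn has $\min_Q\det P(Q)\le1/D$. The map in (L4) has $\det P(Q)\ge1/D$ for all $Q$. Its translation $\mathbf b(Q)$ is unique by (L2), and is continuous because its graph is compact. Hence it defines a full turn. Since $d^d\,\mathrm{vol}(\mathcal T(Q))=\det P(Q)\,\mathrm{vol}(\mathcal T_e)$, we obtain (S1). As $\mathcal K\subseteq\mathcal T_e$, (S2) follows.

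For (S3), note from (1) that
$$\mathcal T_c+\mathbf b\subseteq\mathcal T_e\quad\Longrightarrow\quad\mathbf b=\mathbf 0.\tag{2}$$

Suppose that $\mathcal K$ is identifiable, so that $D=1$. The turn from (L4) has $\det P(Q)\ge1$. If $\det P(Q)=1$, then $\det W(Q)=1$ and $P(Q)=W(Q)^{-T}$. A translate of $P(Q)\mathcal T_e$ is therefore an MVES, and so equals $\mathcal T_e$. Comparing centroids gives $P(Q)\mathcal T_e=\mathcal T_e$, whence $P(Q)\mathcal T_c=\mathcal T_c$. By (2), $\mathcal T(Q)=\mathcal T_c$.

Conversely, take a turn as in (S3). Suppose that a translate of $W^{-T}\mathcal T_e$ contains $\mathcal K$, where $\det W\ge1$. At the rotation given by (L3), we must have $\det P(Q)=\det W=1$. Thus $\mathcal T(Q)=\mathcal T_c$ and $W^{-T}=P(Q)$. It follows that $W^{-T}$ permutes the $\mathbf u_i$, so the enclosing simplex is a translate of $\mathcal T_e$. It contains $\mathcal T(Q)=\mathcal T_c$, so by (2) it equals $\mathcal T_e$. ■

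A turn may deform the simplex, so the inscribed ball need not be filled. The next theorem says that a comparable ellipsoid must be.

**Theorem 2** *If $\mathcal T_e\in\mathsf{MVES}(\mathcal K)$, then $\mathcal K$ contains a $d$-dimensional ellipsoid whose semi-axes have geometric mean at least $r/161$ and arithmetic mean at most $r$.*

*Proof:* We use the following bound, proved in Appendix 4.3.

**Lemma 3** *A convex body in $\mathbb R^d$ whose largest inscribed ellipsoid is the unit ball lies in a simplex of volume at most $(8e^3)^dd^d/d!$.*

In centered coordinates, write the largest ellipsoid in $\mathcal K$ as $\{E\mathbf x+\mathbf b:\|\mathbf x\|\le1\}$, with $E$ symmetric positive definite. Lemma 3 and affine invariance give
$$\frac{d^d}{d!}\le\frac{d^{d/2}N^{N/2}}{d!}=\mathrm{vol}(\mathcal T_e)=V(\mathcal K)\le(8e^3)^d\,\frac{d^d}{d!}\det E.$$
Hence $(\det E)^{1/d}\ge1/(8e^3)>1/161$. The ellipsoid lies in $\mathcal T_e$, so $\mathbf u_i^TE\mathbf u_i+\mathbf u_i^T\mathbf b\le1$. Summing over $i$ and using (1) gives $\mathrm{tr}\,E\le d$. ■

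For exchangeable abundances we can find the sharp constant, in terms of the purity level itself. Define
$$\kappa_N=\inf\{N-\gamma(\mathcal K)^{-2}:\ \mathcal K\text{ is permutation-invariant and identifiable}\}.$$
Thus $\gamma\ge1/\sqrt{N-\kappa_N}$ is the best necessary condition on $\gamma$ in this class, while $\gamma>1/\sqrt{N-1}$ is sufficient [4].

**Theorem 3** *We have $\kappa_3=1$, $\kappa_N<1$ for every $N\ge4$, and $\lim_{N\to\infty}\kappa_N=1/2$.*

*Proof:* Return to abundance coordinates. Let $\beta\le r$ be the radius of the largest ball in $\mathcal K$ centered at $\mathbf 1/N$. Then $\gamma^2\ge1/N+\beta^2$, so
$$N-\gamma^{-2}\ge\frac{N^2\beta^2}{1+N\beta^2},\qquad\text{with equality if }\beta<r.\tag{3}$$
The right side increases with $\beta$ and equals $1$ at $\beta=r$. The next two lemmas are proved in Appendices 4.4 and 4.5.

**Lemma 4** *Let $\mathcal K$ be permutation-invariant, with $\mathcal T_e\in\mathsf{MVES}(\mathcal K)$. If $N=3$, then $\beta=r$. As $N\to\infty$, $N\beta\ge1/\sqrt2-o(1)$, uniformly in $\mathcal K$.*

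**Lemma 5** *Let $\mathcal K_\tau=\{\mathbf s\in\mathcal T_e:\max_is_i-\min_is_i\le\tau/N\}$. This set is identifiable whenever $\tau>\tau_N=(N^{N/d}-1)/d$. If $N\ge4$, it is also identifiable for some $\tau<\bar\tau=\sqrt{2N/d}$.*

Since $N\beta^2\le1/d$, Lemma 4 and (3) give $\kappa_3\ge1$ and $\liminf\kappa_N\ge1/2$. For $N=3$, the sets $\mathcal R(\rho)$ with $\rho>1/\sqrt2$ are identifiable [3], so $\kappa_3=1$.

The set $\mathcal K_\tau$ has $\beta=\min\{r,\tau/(\sqrt2N)\}$, which is less than $r$ exactly when $\tau<\bar\tau$. Lemma 5 and (3) therefore give $\kappa_N<1$ for $N\ge4$. Since $\tau_N\to1$, they also give $\limsup\kappa_N\le1/2$. ■

When finite rational data fail to fill the inscribed ball, there is a short witness: a facet of $\mathcal K$ that cuts the ball. One might hope for an exact condition with the same feature. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the real solvability of polynomial equations and inequalities, and that $\forall\mathbb R$ consists of their complements.

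**Theorem 4** *With $N$ part of the input, deciding whether finitely many rational abundance vectors have an identifiable hull is $\forall\mathbb R$-complete. Hence, unless $\exists\mathbb R=\mathrm{NP}$, non-identifiability does not always have a witness that can be checked in polynomial time.*

*Proof:* Membership follows from Property 1, since determinants have polynomial-size arithmetic circuits.

For hardness, it is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero $\boldsymbol\xi$ in the unit ball [19]. Homogenize them to degree two with a variable $\xi_0$, and add the form $\xi_0^2-\|\boldsymbol\xi\|^2-\eta^2$, where $\eta$ is another new variable. The resulting forms have a common nonzero real zero exactly when the original system is solvable. The following lemma, proved in Appendix 4.6, completes the reduction.

**Lemma 6** *Given integer quadratic forms $q_1,\dots,q_k$ in which every variable occurs, one can construct in polynomial time rational abundance vectors whose hull is identifiable if and only if the forms have no common nonzero real zero.* ■

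## 4. APPENDIX

### 4.1. Proof of Lemma 1:

Any $N$ points of $\mathbb R^d$ can be written as $P\mathbf u_i+\mathbf b$, $i=1,\dots,N$. By (1),
$$\frac1N\sum_i(W\mathbf u_i)^T(P\mathbf u_i+\mathbf b)=\langle P,W\rangle.$$
Maximizing over each of the $N$ points of $\mathcal K$ separately gives
$$\max_{P\in\mathcal P}\langle P,W\rangle=\frac1N\sum_ih_{\mathcal K}(W\mathbf u_i).\tag{4}$$

(L1): The inclusion $\mathcal K\subseteq W^{-T}\mathcal T_e+\mathbf b$ means that $h_{\mathcal K}(W\mathbf u_i)\le1+(W\mathbf u_i)^T\mathbf b$ for all $i$. As $\mathbf b$ varies, the numbers $(W\mathbf u_i)^T\mathbf b$ run through all $N$-tuples with zero sum. So a suitable $\mathbf b$ exists exactly when (4) is at most $1$.

(L2): If $P$ attains (4) and $P\mathcal T_c+\mathbf b\subseteq\mathcal K$, then $(W\mathbf u_i)^T(P\mathbf u_i+\mathbf b)=h_{\mathcal K}(W\mathbf u_i)$ for every $i$. The vectors $W\mathbf u_i$ span $\mathbb R^d$, so these equations determine $\mathbf b$. ■

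### 4.2. Proof of Lemma 2:

(L3): The matrices of positive determinant form a path-connected set. Hence $Q\mapsto W^TP(Q)$ is homotopic, within that set, to $Q\mapsto Q$. Its orthogonal polar factor is therefore a continuous self-map of $SO(d)$ homotopic to the identity. Since $SO(d)$ is a closed connected oriented manifold, this map has degree one and is onto.

At some $Q$ the polar factor is thus $I$, which means that $W^TP(Q)$ is symmetric positive definite. The arithmetic-geometric mean inequality gives
$$\big(\det P(Q)\det W\big)^{1/d}\le\langle P(Q),W\rangle\le1.$$
Equality throughout forces $W^TP(Q)=I$.

(L4): Write $X=S+\Omega$, with $S$ symmetric and $\Omega$ skew-symmetric. For each $Q$, maximize
$$F_Q(X)=\log\det S-\tfrac12\|\Omega\|^2-\max_{P\in\mathcal P}\mathrm{tr}(P^TQX)\qquad\text{over } S\succ0.\tag{5}$$
This function is strictly concave in $X$ and jointly continuous in $(Q,X)$. The maximum appearing in (5) is at least $c\|X\|$ for some $c>0$, and $F_Q(I)$ is bounded below. So the sets $\{F_Q\ge F_Q(I)\}$ lie in one compact subset of the domain. Consequently the maximizer $X(Q)$ exists, is unique, and is continuous in $Q$. At this maximizer, put
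$$W(Q)=Q(S+\Omega),\qquad P(Q)=Q(S^{-1}-\Omega).$$

The smooth part of (5) has gradient $S^{-1}-\Omega$. The optimality condition therefore says that $P(Q)$ lies in $\mathcal P$ and maximizes $\langle\cdot,W(Q)\rangle$ there. The maximum value is
$$\langle P(Q),W(Q)\rangle=1-\|\Omega\|^2/d\le1,$$
so $W(Q)\in\mathcal P^\circ$.

A skew-symmetric matrix has purely imaginary eigenvalues, with the nonzero ones in conjugate pairs. Hence
$$\det(S+\Omega)=\det S\,\det(I+S^{-1/2}\Omega S^{-1/2})\ge\det S,$$
with equality only if $\Omega=0$. Likewise $\det(S^{-1}-\Omega)\ge1/\det S$. Thus $\det P(Q)\det W(Q)\ge1$. Equality forces $\Omega=0$, and then $P(Q)=W(Q)^{-T}$.

Finally, for $t\in[0,1]$, the matrix $Q^T[(1-t)P(Q)+tQ]$ has positive definite symmetric part and so is invertible. This homotopy shows that $P$ is admissible. ■

### 4.3. Proof of Lemma 3:

John's theorem [20] provides finitely many unit vectors $\mathbf v_j$, with $\mathbf v_j^T\mathbf x\le1$ on the body, and weights $\lambda_j>0$ such that $\Sigma=\sum_j\lambda_j\mathbf v_j\mathbf v_j^T$ equals $I$ and
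$$\sum_j\lambda_j\mathbf v_j=\mathbf 0,\qquad\sum_j\lambda_j=d.\tag{6}$$
We remove vectors while preserving (6) exactly and controlling $\det\Sigma$.

Suppose that $m>8d$ weights are positive and $\Sigma\succ0$. Put $\mathbf y_j=\sqrt{\lambda_j}\,\Sigma^{-1/2}\mathbf v_j$, and for $\mathbf z\in\mathbb R^m$ let $\Delta(\mathbf z)=\sum_jz_j\mathbf y_j\mathbf y_j^T$. Then $\|\Delta(\mathbf z)\|^2=\mathbf z^TG\mathbf z$, where $G_{jk}=(\mathbf y_j^T\mathbf y_k)^2$. Moreover,
$$\mathrm{tr}\,G^{1/2}\le\sum_j\sqrt{G_{jj}}=\sum_j\|\mathbf y_j\|^2=d.$$
So $\|\Delta(\mathbf z)\|\le(2d/m)\|\mathbf z\|$ on a subspace of dimension at least $m/2$. Within this subspace, impose the $d+2\le m/4$ equations
$$\sum_jz_j\lambda_j\mathbf v_j=\mathbf 0,\qquad\sum_jz_j\lambda_j=0,\qquad\mathrm{tr}\,\Delta(\mathbf z)=0.$$
The orthogonal projector $\Pi$ onto the remaining subspace has rank at least $m/4$. Its largest diagonal entry $\Pi_{jj}$ is therefore at least $1/4$. The vector $\mathbf z=-\Pi\mathbf e_j/\Pi_{jj}$ has $z_j=-1$, all $|z_k|\le1$, and $\|\mathbf z\|\le2$.

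Replace each $\lambda_k$ by $\lambda_k(1+z_k)$. This preserves (6) and nonnegativity, and removes at least one vector. Since $\|\Delta\|\le4d/m\le1/2$, the change in $\log\det\Sigma$ is
$$\log\det(I+\Delta)\ge\mathrm{tr}\,\Delta-\|\Delta\|^2\ge-16d^2/m^2.$$
We have $\sum_{m>8d}16d^2/m^2\le2d$. The process therefore ends with at most $8d$ vectors and $\det\Sigma\ge e^{-2d}$.

By the Cauchy–Binet formula and $\binom{8d}{d}\le(8e)^d$, some set $J$ of $d$ indices satisfies
$$\Big(\prod_{j\in J}\lambda_j\Big)|\det V_J|\ \ge\ \Big(\prod_{j\in J}\lambda_j\Big)(\det V_J)^2\ \ge\ (8e^3)^{-d}.$$
Here $V_J$ has the unit columns $\mathbf v_j$, $j\in J$, so $|\det V_J|\le1$.

The functions $f_j(\mathbf x)=\lambda_j(1-\mathbf v_j^T\mathbf x)$ are nonnegative on the body, and by (6) they sum to $d$. The body thus lies in the simplex $\{f_j\ge0\ (j\in J),\ \sum_{j\in J}f_j\le d\}$. Its volume is $d^d/(d!\,|\det V_J|\prod_{j\in J}\lambda_j)$, which gives the bound. ■

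### 4.4. Proof of Lemma 4:

We use König's inequality [21]: if $\zeta_1,\dots,\zeta_N$ are independent and uniform on the complex unit circle and $\|\mathbf v\|=1$, then
$$\mathbb E\log\Big|\sum_jv_j\zeta_j\Big|\ \ge\ \mathbb E\log\Big|\frac{\zeta_1+\zeta_2}{\sqrt2}\Big|=\log\frac1{\sqrt2}.\tag{7}$$

Index the coordinates by $\mathbb Z_N$. There is a unit vector $\mathbf v\perp\mathbf 1$ with $\mathbf v^T\mathbf s\ge-\beta$ on $\mathcal K$. For a permutation $p$, let $\mathbf v^p$ have the entry $v_j$ in position $p(j)$. For $\lambda\ge0$, the functional $\beta\mathbf 1+\mathbf v^p+\lambda\mathbf e_0$ and all its cyclic shifts are nonnegative on $\mathcal K$. The circulant matrix with these rows, divided by $N\beta+\lambda$, is feasible. Computing its eigenvalues and applying Property 1 gives
$$\prod_{k=1}^{d}|\lambda+Z_k|\le(N\beta+\lambda)^d,\qquad Z_k=\sum_jv_j\,e^{2\pi\mathrm i\,kp(j)/N}.\tag{8}$$

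For $N=3$, Parseval's identity gives $|Z_1|^2=|Z_2|^2=3/2$. Taking $\lambda=0$ yields $\beta^2\ge1/6=r^2$.

For large $N$, choose $p$ uniformly at random. We compare $Z_k$ with the sum in (7) by Hájek's rank coupling [22]. Let $U_j$ be independent and uniform on $[0,1)$, with ranks $R_j\in\{0,\dots,d\}$. Put $\zeta_j=e^{2\pi\mathrm iU_j}$ and $Z'=\sum_jv_j\zeta_j$.

Fix $k$, and let $q=N/\gcd(k,N)$. List the numbers $e^{2\pi\mathrm ikl/N}$, $l\in\mathbb Z_N$, by increasing argument as $z_0,\dots,z_d$. They are the $q$th roots of unity with equal multiplicities, so $|z_l-e^{2\pi\mathrm il/N}|\le2\pi/q$. Also, $\sum_jv_jz_{R_j}$ has the law of $Z_k$.

The differences $D_j=z_{R_j}-\zeta_j$ are exchangeable. Given $U_j$, the rank $R_j$ is binomial, which gives $\mathbb E(R_j/N-U_j)^2\le1/N$. Since $\sum_jv_j=0$ and $\|\mathbf v\|=1$,
$$\mathbb E\Big|\sum_jv_jD_j\Big|^2=\mathbb E|D_1|^2-\mathbb E[D_1\overline{D_2}]\le2\,\mathbb E|D_1|^2\le16\pi^2\Big(\frac1{q^2}+\frac1N\Big).\tag{9}$$
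At most $q$ values of $k$ produce a given $q$. The average of (9) over $k$ is therefore $O(\log N/N)$, uniformly in $\mathbf v$.

Fix $\varepsilon>0$, and let $\psi(z)=\varepsilon^{-1}\int_0^\varepsilon\log|\lambda+z|\,d\lambda$. This function is continuous on $\mathbb C$, and $\psi(z)-\log|z|\to0$ at infinity. It is thus uniformly continuous. For every $\eta>0$ there is then a constant $C$ with $|\psi(z)-\psi(z')|\le\eta+C|z-z'|$. By (8) and (9),
$$\log(N\beta+\varepsilon)\ge\frac1d\sum_{k=1}^d\mathbb E\,\psi(Z_k)\ge\mathbb E\,\psi(Z')-o(1).$$
The law of $Z'$ is rotation-invariant, so Jensen's formula gives
$$\mathbb E\log|\lambda+Z'|=\mathbb E\log\max\{\lambda,|Z'|\}\ge\mathbb E\log|Z'|.$$
By (7), $N\beta+\varepsilon\ge1/\sqrt2-o(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. ■

### 4.5. Proof of Lemma 5:

Let $\tau>1$. By Farkas' lemma, the cone of linear functionals nonnegative on $\mathcal K_\tau$ is generated by
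$$\mathbf e_j\qquad\text{and}\qquad(\tau/N)\mathbf 1+\mathbf e_j-\mathbf e_k\quad(j\ne k).\tag{10}$$
Express row $i$ of a feasible $H$ in these generators, with total weight $g_i$ on the first kind and $m_i$ on the second. Then $H=G+(\tau/N)\mathbf m\mathbf 1^T$, where row $i$ of $G$ combines vectors $\mathbf e_j$ and $\mathbf e_j-\mathbf e_k$ with total weight $g_i+m_i$.

Let $\theta$ and $\mu$ be the means of the $g_i$ and the $m_i$, and let $w=\theta+\mu$. From $\mathbf 1^TH=\mathbf 1^T$ we obtain
$$\theta+\tau\mu=1,\qquad\mathbf 1^TG=\theta\mathbf 1^T.$$
The matrices $G$ and $H$ agree on the invariant subspace $\mathbf 1^\perp$, so $\det G=\theta\det H$.

A square matrix with rows of the form $\mathbf e_j$ or $\mathbf e_j-\mathbf e_k$ has determinant $0$ or $\pm1$, by total unimodularity. Multilinearity gives $|\det G|\le\prod_i(g_i+m_i)\le w^N$.

Row operations also show that $\det H$ is the determinant of $G$ with any one row replaced by $\mathbf 1^T=\sum_j\mathbf e_j^T$. Replacing the row of largest weight gives a second bound. Together,
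$$\theta\,|\det H|\le w^N,\qquad|\det H|\le Nw^d.\tag{11}$$
If $\theta>0$ and $y=w/\theta$, the first bound reads
$$|\det H|^{1/d}\le\frac{y^{N/d}}{1+\tau(y-1)}.\tag{12}$$
When $\mu=0$, $H$ is nonnegative with unit column sums. By Hadamard's inequality, $|\det H|\ge1$ then forces a permutation matrix. It therefore suffices to show that $\mu>0$ implies $|\det H|<1$.

*(First claim)* Let $\tau>\tau_N$ and $\mu>0$. If $w\le N\theta$, then $1<y\le N$. Convexity gives $y^{N/d}\le1+\tau_N(y-1)$, so (12) is less than $1$. If $w>N\theta$, then
$$1=\tau w-(\tau-1)\theta\ge w(1+d\tau)/N>wN^{1/d},$$
and the second bound in (11) is less than $1$.

*(Second claim)* Let $N\ge4$. At $\tau=\bar\tau$, each generator $\mathbf h$ in (10) satisfies $\|\mathbf h\|=\mathbf 1^T\mathbf h$. The rows $\mathbf h_i$ of a feasible $H$ therefore obey
$$|\det H|\le\prod_i\|\mathbf h_i\|\le\prod_i\mathbf 1^T\mathbf h_i\le1.$$
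Equality requires orthonormal rows, each a multiple of a single generator. The inner product of a generator of the second kind with any generator lies in $\bar\tau/N+\mathbb Z$ or in $2/d+\mathbb Z$. It is thus nonzero, so equality forces a permutation matrix.

Now suppose that, along a sequence $\tau\uparrow\bar\tau$, there are feasible matrices with $|\det H|\ge1$ and $\mu>0$. Their weights are bounded. Along a subsequence, the weights converge to a representation of a matrix feasible for $\mathcal K_{\bar\tau}$, which must be a permutation matrix. Each of its rows vanishes at a facet centroid. All generators of the second kind are positive there, because $\bar\tau>N/d$. Hence $\mu\to0$, and $y\to1$ from above. Since $\bar\tau>N/d$, the right side of (12) is eventually less than $1$, a contradiction. ■

### 4.6. Proof of Lemma 6:

*(Construction)* Form a directed graph with a hub $o$ and one node $a$ for each form $q_a$. For each monomial $c\,\xi_i\xi_j$ of $q_a$, add a two-edge path from $o$ to $a$ and another from $a$ to $o$, each through a new node. Label the two edges of each path by $c\,\xi_i$ and $\xi_j$, and write $\ell_e(\boldsymbol\xi)$ for the label of edge $e$. Add an isolated node $g_e$ for every edge $e$, and one more isolated node $z$. The nodes index the $N$ endmembers.

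For an edge $e$ ending at $j$, put $\mathbf f_e=\mathbf e_j-\mathbf e_{g_e}$. Let $G^0(\mathbf y,\boldsymbol\xi)$ have the rows
$$\sum_{e\text{ leaving }i}y_e\mathbf f_e\quad(i\ne z),\qquad-\sum_e\ell_e(\boldsymbol\xi)\mathbf f_e\quad(i=z).$$
As $\mathbf y$ and $\boldsymbol\xi$ vary, the rows range independently over rational subspaces $\mathcal U_i$ orthogonal to $\mathbf 1$ and $\mathbf e_i$. Column $g_e$ sums to $\ell_e(\boldsymbol\xi)-y_e$. All columns sum to zero when $\mathbf y=\boldsymbol\ell(\boldsymbol\xi)$.

Column $z$ and the rows $g_e$ vanish. Every directed cycle of $G^0$ therefore has length four and passes through $o$. Expanding over permutations gives
$$\det(I+G^0)=1-\sum_a\alpha_a(\mathbf y)\,\alpha_a'(\mathbf y).\tag{13}$$
Here $\alpha_a$ and $\alpha'_a$ sum the products of the $y_e$ along the two-edge paths from $o$ to $a$ and from $a$ to $o$. Both equal $q_a(\boldsymbol\xi)$ at $\mathbf y=\boldsymbol\ell(\boldsymbol\xi)$.

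Let $\Pi_i$ be the orthogonal projector onto $(\mathcal U_i+\mathrm{span}\{\mathbf 1,\mathbf e_i\})^\perp$. For all $i,j$, take the abundance vectors
$$\big(\mathbf 1-\mathbf e_i\pm\tfrac12\Pi_i\mathbf e_j\big)/d\qquad\text{and}\qquad(1-N\varepsilon)\mathbf e_j+\varepsilon\mathbf 1.\tag{14}$$
The first kind vanish only in coordinate $i$. The second kind are positive and span $\mathbb R^N$. All $O(\cdot)$ constants below are bounded by a fixed polynomial in $N$, and $\varepsilon$ is a sufficiently small inverse polynomial in $N$. The construction thus takes polynomial time.

*(A common zero prevents identification)* Let $\boldsymbol\xi\ne\mathbf 0$ be a sufficiently small common zero, and put $H=I+G^0(\boldsymbol\ell(\boldsymbol\xi),\boldsymbol\xi)$. Row $i$ of $H$ vanishes on the vectors (14) that lie in facet $i$. All other constraints are strict at $I$, so $H$ is feasible. By (13), $\det H=1$. Since $H$ is close to $I$ but different from it, $H$ is not a permutation matrix.

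*(Every competitor comes from a common zero)* Let $H$ be feasible with $|\det H|\ge1$, and put $R=(1-N\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^T$. Then $HR$ is nonnegative with unit column sums, and $|\det HR|\ge1-N^2\varepsilon$. By Hadamard's inequality, each column has norm at least $1-N^2\varepsilon$, and so is within $O(\varepsilon)$ of some $\mathbf e_i$. These unit vectors are distinct, since otherwise the determinant would be $O(\varepsilon)$. After reordering rows, $H=I+O(\varepsilon)$.

Write $H=\mathrm{diag}(\mathbf 1+\boldsymbol\delta)(I+G)$, where $G$ has zero diagonal and rows $\mathbf g_i$. Put $\sigma_i=\mathbf 1^T\mathbf g_i$ and $\sigma=\sum_i\sigma_i$. Feasibility on (14) gives $\sigma_i\ge\frac12\|\Pi_i\mathbf g_i\|_\infty$. Projecting each row onto $\mathcal U_i$ therefore yields
$$G=G^0(\mathbf y,\boldsymbol\xi)+O(\sigma),\qquad\mathbf y,\ \boldsymbol\ell(\boldsymbol\xi)=O(\varepsilon).$$

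The column sums of $H$ give $\boldsymbol\delta^T=-(\mathbf 1+\boldsymbol\delta)^TG$. Hence $\mathbf 1^T\boldsymbol\delta\le-\sigma/2$ and $\mathbf 1^TG=O(\|\boldsymbol\delta\|)$. From the columns $g_e$ we get $\mathbf y-\boldsymbol\ell(\boldsymbol\xi)=O(\|\boldsymbol\delta\|+\sigma)$, and so
$$-\alpha_a\alpha_a'\le\tfrac14(\alpha_a-\alpha'_a)^2=O\big(\varepsilon^2(\|\boldsymbol\delta\|+\sigma)^2\big).$$

The difference $G-G^0$ has zero diagonal, and the off-diagonal cofactors along the segment from $I+G^0$ to $I+G$ are $O(\varepsilon)$. Thus $\det(I+G)=\det(I+G^0)+O(\varepsilon\sigma)$. Using (13) and $\log(1+t)\le t-t^2/4$ for $|t|\le1/2$, we obtain
$$0\le\log\det H\le-\frac\sigma2-\frac{\|\boldsymbol\delta\|^2}4+O\big(\varepsilon\sigma+\varepsilon^2\|\boldsymbol\delta\|^2\big).$$
By the choice of $\varepsilon$, this forces $\sigma=0$ and $\boldsymbol\delta=\mathbf 0$. So $H=I+G^0(\boldsymbol\ell(\boldsymbol\xi),\boldsymbol\xi)$, and (13) gives $\sum_aq_a(\boldsymbol\xi)^2=0$. If the only common zero is $\mathbf 0$, then $H=I$, and Property 1 gives identifiability. ■

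## 5. CONCLUSION AND FUTURE DIRECTION

For noise-free, full-rank data with $N\ge3$, Craig's criterion identifies the endmembers exactly when the centroid simplex can make a full turn in the data hull, gaining volume in every other position. The inscribed ball of the existing theory is the region swept by a rigid turn. Filling that ball is necessary up to a volume-preserving affine map and an absolute scale factor. For exchangeable abundances, the whole ball is necessary only for three sources, and the necessary fraction of its radius tends to $1/\sqrt2$.

The constant in Theorem 2 is not optimized, and $\kappa_N$ is not determined for any fixed $N\ge4$. Theorem 4 concerns exact uniqueness only, since all minimizers in its instances are close to the true simplex. Lemma 2 holds for any convex body of matrices with $0$ in its interior, which suggests seeking exact conditions for other determinant criteria in the same way.
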